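# Computational instability of causal inference in linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a well-conditioned causal effect can always be computed stably by an efficient procedure. Assuming that learning with errors (LWE) is hard, we show that the answer is no for linear structural equation models. We give explicit generically identifiable graphs on $N$ nodes. Their error variances are drawn uniformly from $[1,2]$, and all their edge parameters uniformly from $[-1/(2N),1/(2N)]$. With high probability, a designated effect has condition number $N^{O(1)}$ and can be estimated accurately from $O(\log N)$ bits of each covariance, or from polynomially many Gaussian samples. Yet if LWE is hard for polynomial moduli, a polynomial-size circuit given polynomially many samples attains relative error $\eta$ with probability at most $3\eta+o(1)$. If LWE is hard for subexponential moduli, this remains true for circuits given $N^{0.49}$ bits of each covariance. Given $O(N\log N)$ bits, the effect can be computed in polynomial time.

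## 1 Introduction

A causal effect is *identifiable* when the causal graph and the distribution of the observed variables determine it. Since that distribution is never known exactly, identifiability is useful only if it survives small errors. Schulman and Srivastava (2016) proposed to measure this by the condition number of the identification map. They exhibited discrete models on $N$ nodes in which about $N^{0.49}$ bits of precision are lost, suggested using the condition number to choose between competing models, and left open the study of linear structural equation models.

Later work has concentrated on particular identification formulas. For linear models, Sankararaman, Louis and Goyal (2019, 2022) gave conditions under which the standard recursion on bow-free graphs is stable, including for certain random parameters. For discrete models, Gordon, Kumar, Schulman and Srivastava (2021) showed that two formulas for the same effect can have very different condition numbers. These results encourage a natural hope: if the problem itself is well-conditioned, then any instability is the fault of the formula, and a better formula will remove it.

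Our main result (Theorem 1.3) refutes this hope under a standard complexity assumption. We give a fixed sequence of graphs on which, for random parameters, the problem loses only $O(\log N)$ bits, while every procedure of polynomial size loses more than $N^{0.49}$ bits. Below that precision, an efficient procedure learns essentially nothing beyond what it would learn from the treatment and the outcome alone, a pair on which the effect is not identifiable. The bound applies to non-uniform circuits, so an unlimited search for a good formula, carried out before the data arrive, does not help.

Earlier complexity results for linear models concern the question of *whether* identification is possible. Dörfler, van der Zander, Bläser and Liśkiewicz (2024) placed generic identifiability in PSPACE, and proved worst-case hardness of deciding uniqueness for a given covariance matrix. Hollering, Misra and Sturma (2026) gave an algorithm that finds identification formulas of bounded degree. In our examples identifiability is known in advance and the parameters are random. To our knowledge, they give the first gap between statistical and computational feasibility for an effect in a linear model with a known graph.

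### 1.1 Identifiability in linear models

An acyclic mixed graph $G=(V,D,H)$ has an acyclic set $D$ of directed edges and a set $H$ of bidirected edges, which represent hidden confounders. A model on $G$ is a pair $\theta=(\Lambda,\Omega)$. Here $\Lambda$ is supported on $D$, and $\Omega$ is positive definite with its off-diagonal entries supported on $H$. The observed variables satisfy
$$V_v=\sum_{u\to v}\Lambda_{uv}V_u+\varepsilon_v,$$
where the errors $\varepsilon$ are centered and have covariance $\Omega$. The observed covariance matrix is therefore
$$\Sigma(\theta)=(I-\Lambda)^{-T}\,\Omega\,(I-\Lambda)^{-1}.$$

The graph is *generically identifiable* if, for almost every $\theta$, no other model on $G$ has the same covariance matrix. If the edge $X\to Y$ is the only directed path from $X$ to $Y$, then $\lambda=\Lambda_{XY}$ is the causal effect of $X$ on $Y$. That is, $\lambda$ is the slope of $x\mapsto\mathbb E[Y\mid \mathrm{do}(X=x)]$.

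### 1.2 Results

Logarithms are to base two. We write $\|\cdot\|_\infty$ for the largest absolute entry of a vector or matrix, and $[\,\cdot\,]_b$ for entrywise rounding to the nearest multiple of $2^{-b}$. An event holds *with high probability* if its probability is $1-o(1)$.

#### 1.2.1 The stability of the problem

We use the componentwise condition number, as in Schulman and Srivastava (2016), with perturbations restricted to models on the same graph. It therefore does not depend on a choice of formula.

**Definition 1.1 (Condition number).** The condition number of $\lambda$ at $\theta$ is
$$\kappa(\theta)=\limsup_{\delta\downarrow0}\ \sup_{\theta'}\frac{|\lambda(\theta')-\lambda(\theta)|}{\delta\,|\lambda(\theta)|},$$
where $\theta'$ ranges over all models on $G$ with $|\Sigma_{uv}(\theta')-\Sigma_{uv}(\theta)|\le\delta|\Sigma_{uv}(\theta)|$ for all $u,v$.

**Definition 1.2 (Random model).** Let $G$ have $N$ nodes and put $h=1/(2N)$. In the *random model* on $G$, all parameters are independent. Each error variance is uniform on $[1,2]$. The parameter of each edge, directed or bidirected, is uniform on $[-h,h]$.

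In this model $\|\Lambda\|_2\le1/2$ and the spectrum of $\Omega$ lies in $[1/2,5/2]$. Hence the spectrum of $\Sigma$ always lies in $[2/9,10]$.

All our results concern the graphs $\mathcal G_n$ defined in Section 2.1. The graph $\mathcal G_n$ has $N=(5+o(1))n$ nodes and a designated edge $X_0\to Y$ with effect $\lambda_0$. We first record that this effect poses no statistical difficulty.

**Proposition 1.1.** *The graphs $\mathcal G_n$ are generically identifiable. There are a constant $C$ and functions $\Phi_n$ such that, with high probability over the random model $\theta$, the following hold for all $\delta\le N^{-C}$.*

1. *If $S$ is symmetric and $\|S-\Sigma(\theta)\|_\infty\le\delta$, then $|\Phi_n(S)-\lambda_0|\le N^C\delta$.*
2. *Every model $\theta'$ on $\mathcal G_n$ with $\|\Sigma(\theta')-\Sigma(\theta)\|_\infty\le\delta$ satisfies $|\lambda_0(\theta')-\lambda_0|\le N^C\delta$.*
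3. *$\kappa(\theta)\le N^C$.*

No bound is imposed on the parameters of $\theta'$. The function $\Phi_n$ is defined by an exhaustive search, but with enough precision the search can be avoided.

**Proposition 1.2.** *There are a constant $C$ and a polynomial-time algorithm that, given $[\Sigma]_b$ with $b\ge CN\log N$, outputs $\lambda_0$ to within $N^C2^{-b}$, with high probability over the random model on $\mathcal G_n$.*

#### 1.2.2 The stability of efficient procedures

These two propositions leave the following question.

**Question 1.** *Can one procedure be both efficient and about as stable as the problem itself?*

A negative answer needs a complexity assumption, since the search defining $\Phi_n$ takes polynomial time if $\mathrm P=\mathrm{NP}$. We use the assumption of Regev (2009).

**Definition 1.3 (Learning with errors).** Let $q=q(k)$, and let $\chi$ be a centered Gaussian of standard deviation $k$, rounded to an integer. The assumption $\mathrm{LWE}(q)$ states the following. For every polynomial $m=m(k)$, no family of polynomial-size circuits distinguishes
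$$(B,\ Bf+e \bmod q)$$
from a uniform pair with non-negligible advantage. Here $B\in\mathbb Z_q^{m\times k}$ and $f\in\mathbb Z_q^k$ are uniform, and $e\sim\chi^m$.

*Polynomial-modulus LWE* is this assumption for $q=2^{\lceil t\log k\rceil}$, for every constant $t$. *Subexponential-modulus LWE* is this assumption for $q=2^{\lceil k^\gamma\rceil}$, for every $\gamma\in(0,1)$.

Both assumptions follow from worst-case quantum hardness of approximating lattice problems to within a factor $q\cdot\mathrm{poly}(k)$ (Regev, 2009; Peikert, Regev and Stephens-Davidowitz, 2017).

To state the theorem, let $\tilde\lambda_0$ be a fresh draw from the conditional distribution of $\lambda_0$ given only the two numbers $\Sigma_{X_0X_0}$ and $\Sigma_{X_0Y}$. Thus $\tilde\lambda_0$ is a guess made without looking at any other variable.

**Theorem 1.3.** *Consider the random model on $\mathcal G_n$, and suppose that either*

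*(a) polynomial-modulus LWE holds, and $b=\lfloor t\log N\rfloor$ for a constant $t>0$; or*

*(b) subexponential-modulus LWE holds, and $b=\lfloor N^\alpha\rfloor$ for a constant $0<\alpha<1/2$.*

*Then every family of polynomial-size circuits distinguishes $([\Sigma]_b,[\lambda_0]_N)$ from $([\Sigma]_b,[\tilde\lambda_0]_N)$ with advantage $o(1)$. In particular, for every polynomial-size estimator $\mathcal A$ and every constant $\eta>0$,*
$$\Pr\Big[\,\big|\mathcal A([\Sigma]_b)-\lambda_0\big|\le\eta h\,\Big]\le3\eta+o(1).$$

Since $|\lambda_0|\le h$, the same bound applies to the probability of attaining relative error $\eta$.

**Remark 1.1.** The theorem does not rely on small covariances being rounded to zero. Every entry of $\Sigma$ that is not identically zero is an affine function of one uniform parameter, with a slope that is one or another parameter (see Section 2.1). A union bound shows that, with high probability, all these entries exceed $N^{-10}$ in absolute value. So $[\Sigma]_b$ also has componentwise *relative* error at most $N^{10}2^{-b}$.

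**Corollary 1.4.** *Consider the random model on $\mathcal G_n$ with Gaussian errors. Some estimator using $N^{O(1)}$ samples finds $\lambda_0$ to relative error $o(1)$ with high probability. If polynomial-modulus LWE holds, then for a constant $C'$ and any polynomial number of samples:*

1. *every polynomial-size estimator attains relative error $\eta$ with probability at most $3\eta+o(1)$, for each constant $\eta>0$;*
2. *every polynomial-size circuit outputs a model $\theta'$ on $\mathcal G_n$ with $\|\Sigma(\theta')-\Sigma\|_\infty\le N^{-C'}$ with probability $o(1)$.*

Theorem 1.3 is proved in Section 2, the two propositions in Section 3, and the corollary in Appendix A. We have not optimized the constants, and those produced by our proof are very large.

## 2 Computationally ill-conditioned examples

The graph $\mathcal G_n$ contains $n$ gadgets, each of which determines a nuisance coefficient up to one sign. It also contains about $n/\log n$ instruments, which give linear equations in these signs. The equations determine the signs robustly, and one further instrument then determines $\lambda_0$.

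To prove hardness, we change the low-order digits of the coefficients of these equations in a way that efficient procedures cannot detect. After the change, the rounded equations carry little information about the signs. The undetermined signs then mask the last instrument.

Several ingredients are borrowed. The sign ambiguity is that of a single factor with three indicators (Anderson and Rubin, 1956); linear models with exactly two solutions also appear in Foygel, Draisma and Drton (2012). Replacing a uniform matrix by a "lossy" one is a technique of Peikert and Waters (2008), and we use it in the form given by Goldwasser, Kalai, Peikert and Vaikuntanathan (2010). Other statistical problems have been proved hard from lattice assumptions by Bruna, Regev, Song and Tang (2021), Song, Zadik and Bruna (2021), and Gupte, Vafa and Vaikuntanathan (2024).

### 2.1 The gadget

Let $n\ge2$ and $m=\lceil n/(2^{28}\log n)\rceil$. The graph $\mathcal G_n$ has an outcome $Y$, treatments $X_0,\dots,X_n$ and instruments $Z_0,\dots,Z_m$. For each $1\le i\le n$ it has four more nodes $Q_i,A_{i,1},A_{i,2},A_{i,3}$. Thus $N=5n+m+3$. The edges and their parameters are listed below, with $1\le i\le n$ unless stated otherwise.

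| Edge | Parameter | Range |
|---|---|---|
| $X_i\to Y$ | $\lambda_i$ | $0\le i\le n$ |
| $X_i\leftrightarrow Y$ | $w_i$ | $0\le i\le n$ |
| $Q_i\to A_{i,t}$ | $\mu_{i,t}$ | $t=1,2,3$ |
| $Q_i\leftrightarrow A_{i,t}$ | $u_{i,t}$ | $t=1,2,3$ |
| $X_i\leftrightarrow A_{i,1}$ | $p_i$ | |
| $Q_i\leftrightarrow Y$ | $r_i$ | |
| $A_{i,t}\leftrightarrow Y$ | $v_{i,t}$ | $t=2,3$ |
| $Z_j\leftrightarrow X_i$ | $z_{ji}$ | $0\le j\le m$ |
| $Z_0\leftrightarrow X_0$ | $z_{00}$ | |

We denote the error variance of $X_i$ by $a_i$, that of $Q_i$ by $\ell_i$, and that of any other node $T$ by $\omega_T$.

For $i\ge1$, *gadget $i$* consists of $X_i,Q_i,A_{i,1},A_{i,2},A_{i,3}$. Its parameter vector $\xi_i$ comprises its five error variances together with $\lambda_i,w_i,p_i,r_i$ and the $\mu_{i,t},u_{i,t},v_{i,t}$. Dropping the index $i$, the structural equations give
$$
\begin{aligned}
&\Sigma_{XX}=a,\qquad \Sigma_{QQ}=\ell,\qquad \Sigma_{XA_1}=p,\qquad \Sigma_{QY}=r,\\
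&\Sigma_{QA_t}=\ell\mu_t+u_t,\qquad \Sigma_{XY}=a\lambda+w,\\
&\Sigma_{A_1Y}=\mu_1r+\lambda p,\qquad \Sigma_{A_tY}=\mu_tr+v_t\quad(t=2,3),\\
&\ell\,\Sigma_{A_tA_{t'}}=\Sigma_{QA_t}\Sigma_{QA_{t'}}-u_tu_{t'}+\ell\,\omega_{A_t}\mathbf 1[t=t'].
\end{aligned}\tag{1}
$$
With the convention $z_{j0}=0$ for $j\ge1$, the remaining nonzero entries are
$$
\begin{aligned}
&\Sigma_{X_0X_0}=a_0,\qquad \Sigma_{X_0Y}=a_0\lambda_0+w_0,\qquad \Sigma_{Z_jZ_j}=\omega_{Z_j},\qquad \Sigma_{Z_jX_i}=z_{ji},\\
&\Sigma_{Z_jY}=\sum_{i=0}^nz_{ji}\lambda_i,\qquad \Sigma_{YY}=\omega_Y+\sum_{i=0}^n(a_i\lambda_i^2+2\lambda_iw_i).
\end{aligned}\tag{2}
$$

### 2.2 Identification on $\mathcal G_n$: the flip

Suppose that $p,r,u_1,u_2,u_3$ are nonzero. By (1), for $t\ne t'$ the quantity
$$k_{tt'}:=\Sigma_{QA_t}\Sigma_{QA_{t'}}-\Sigma_{QQ}\Sigma_{A_tA_{t'}}$$
equals $u_tu_{t'}$. Hence $u_1^2=k_{12}k_{13}/k_{23}$. Define
$$
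c=\frac{\Sigma_{A_1Y}-\Sigma_{QA_1}\Sigma_{QY}/\Sigma_{QQ}}{\Sigma_{XA_1}},\qquad
d=\frac{|\Sigma_{QY}|}{\Sigma_{QQ}\,|\Sigma_{XA_1}|}\sqrt{\frac{k_{12}k_{13}}{k_{23}}}=\Big|\frac{u_1r}{\ell p}\Big|.\tag{3}
$$
Eliminating $\mu_1$ from (1) gives $\lambda=c+u_1r/(\ell p)$. Restoring indices, we have
$$\lambda_i=c_i+s_id_i,\qquad s_i:=\operatorname{sign}(u_{i,1}r_ip_i).\tag{4}$$

Let $M$ be the $m\times n$ matrix with entries $M_{ji}=z_{ji}d_i$, and let $y_j=\Sigma_{Z_jY}-\sum_{i\ge1}z_{ji}c_i$, for $1\le j\le m$. Both $M$ and $y$ are functions of $\Sigma$, and (2) gives
$$y=Ms,\qquad \lambda_0=\frac1{z_{00}}\Big(\Sigma_{Z_0Y}-\sum_{i\ge1}z_{0i}(c_i+s_id_i)\Big).\tag{5}$$

A gadget does not determine its own sign, because of the following symmetry.

**Definition 2.1 (Flip).** The flip $\tau$ of a gadget's parameters fixes $p$, $r$ and the variances, and sends
$$u_t\mapsto-u_t,\quad \mu_t\mapsto\mu_t+\frac{2u_t}{\ell},\quad v_t\mapsto v_t-\frac{2u_tr}{\ell},\quad \lambda\mapsto\lambda-2sd,\quad w\mapsto w+2asd.$$

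**Lemma 2.1.** *The flip is an involution that preserves Lebesgue measure. It reverses $s$ and leaves $c$, $d$ and every entry in (1) unchanged.*

*Proof.* The flip negates $u$, and translates $\mu,v,\lambda,w$ by amounts that depend only on $u,p,r,a,\ell$ and are odd in $u$. It is therefore a measure-preserving involution, and it reverses $s$. Substitution in (1), using $sd=u_1r/(\ell p)$, shows that each entry is unchanged. So are $c$ and $d$, by (3). □

Call a gadget *free* if $d\ge h/128$ and both $\xi$ and $\tau\xi$ lie in the box of Definition 1.2. For a free gadget $d\le h$, since both $c+d$ and $c-d$ lie in $[-h,h]$. Let $I$ be the set of free gadgets. For $i\in I$, let $\xi_i^+$ be the member of $\{\xi_i,\tau\xi_i\}$ with sign $+1$.

**Lemma 2.2.** *With high probability, $|I|\ge2^{-23}n$. Given $I$, the $\xi_i^+$ for $i\in I$, and the $\xi_i$ for $i\notin I$, the signs $s_I=(s_i)_{i\in I}$ are independent and uniform.*

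*Proof.* Consider the event that

- $|\lambda|,|w|,|\mu_1|,|\mu_2|,|\mu_3|,|v_2|,|v_3|\le h/2$;
- $|p|,|r|\ge h/2$;
- $h/32\le|u_1|\le h/16$ and $|u_2|,|u_3|\le h/16$.

It has probability $2^{-22}$. On this event $h/128\le d\le h/8$, and the flip moves each of $\lambda,w,\mu_t,v_t$ by at most $h/2$. The gadget is therefore free. The gadgets are independent, so the first claim follows from a Chernoff bound.

The set of free parameter vectors is invariant under $\tau$. The second claim thus follows from Lemma 2.1. □

### 2.3 The adversarial model

We first choose an LWE dimension $k\le n$ and a modulus $q$ such that, for large $n$,
$$k=n^{\Omega(1)},\qquad q\ge2^b,\qquad k\log q=o(n).\tag{6}$$
In case (a), take $k=\lceil\sqrt n\rceil$ and $q=2^{\lceil(2t+1)\log k\rceil}$. In case (b), choose $\gamma<1$ and $\beta$ with $\alpha/\gamma<\beta<1/(1+\gamma)$, which is possible because $\alpha<1/2$. Then take $k=\lceil n^\beta\rceil$ and $q=2^{\lceil k^\gamma\rceil}$. In both cases $b\le\sqrt N$ and $\log q\le\sqrt N$ for large $n$.

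Given a matrix $W\in\{0,\dots,q-1\}^{m\times n}$, we define a random model $\theta(W)$. Draw all parameters as in Definition 1.2, except for the $z_{ji}$ with $j\ge1$ and $i\in I$. For these, put $g=h^2/n^3$ and set
$$z_{ji}=\frac g{d_i}\Big(J_{ji}+\frac{W_{ji}+U_{ji}}q\Big).\tag{7}$$
Here $U_{ji}$ is uniform on $[0,1)$, and $J_{ji}$ is uniform on $\{-J_i,\dots,J_i-1\}$ with $J_i=\lfloor hd_i/g\rfloor\le n^3$. These are all drawn independently. Since $d_i$ is invariant under the flip, Lemma 2.2 continues to hold when we also condition on $W$, $J$ and $U$.

If $W$ is uniform, then $z_{ji}$ is uniform on a subinterval of $[-h,h]$. This subinterval omits a fraction at most $g/(hd_i)\le128/n^3$ of $[-h,h]$. There are at most $n^2$ such entries, so we obtain:

$$\text{for uniform }W,\ \theta(W)\text{ is within }o(1)\text{ of the random model in total variation.}\tag{8}$$

The adversarial model instead uses a *lossy* matrix
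$$W=BF+E\bmod q,$$
where $B\in\mathbb Z_q^{m\times k}$ and $F\in\mathbb Z_q^{k\times n}$ are uniform and $E\sim\chi^{m\times n}$. With high probability $\|E\|_\infty\le k^2$.

For lossy $W$, let $\mathcal D$ denote the following data: $B,F,E,J,U$; the conditioning of Lemma 2.2; the guess $\tilde\lambda_0$; and every parameter outside the gadgets other than $\omega_Y$ and $x:=(z_{0i})_{i\in I}$. Given $\mathcal D$, the variables $s_I$, $x$ and $\omega_Y$ are independent and uniform. Call $\mathcal D$ *regular* if $|I|\ge2^{-23}n$ and $\|E\|_\infty\le k^2$.

Given $\mathcal D$, the rounded entries
$$\mathcal L(s_I):=\big([\Sigma_{Z_jY}]_b\big)_{1\le j\le m}$$
depend only on $s_I$. We show that they reveal little about it.

**Lemma 2.3.** *If $n$ is large and $\mathcal D$ is regular, then $\mathcal L$ takes at most $2^{|I|/4}$ values.*

*Proof.* By (2), (4) and (7), up to an additive constant determined by $\mathcal D$,
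$$\Sigma_{Z_jY}=g\sum_{i\in I}s_i\Big(J_{ji}+\frac{W_{ji}+U_{ji}}q\Big).$$
Let $F_I$ and $E_I$ consist of the columns indexed by $I$. Put $\varphi=F_Is_I\bmod q$, and let $\psi_j\in\{0,\dots,q-1\}$ be the residue of $(B\varphi)_j$. Then
$$\sum_{i\in I}s_i\Big(J_{ji}+\frac{W_{ji}}q\Big)=T_j+\frac{\psi_j+(E_Is_I)_j}q$$
for an integer $T_j$, and $|T_j|\le2n^4$.

The terms involving $E$ and $U$ contribute at most
$$\frac{gn(k^2+1)}q\le\frac{2h^2}q<2^{-b-1}$$
to $\Sigma_{Z_jY}$ in absolute value. So once $\varphi$ and $T_j$ are fixed, $[\Sigma_{Z_jY}]_b$ has at most two possible values. The number of values of $\mathcal L$ is therefore at most
$$q^k\big(2(4n^4+1)\big)^m\le q^kn^{5m}.$$
By (6) and the choice of $m$, the logarithm of this number is at most $5\cdot2^{-28}n+o(n)$. This is less than $2^{-25}n\le|I|/4$. □

Next we show that the undetermined signs mask the last instrument. The following lemma is a real-valued relative of the leftover hash lemma (Håstad, Impagliazzo, Levin and Luby, 1999), and is likewise proved by a second moment calculation. Put $\delta_0=2^{-b}n^{-4}$, and let $\nu$ be an independent uniform variable on $[-\delta_0,\delta_0]$.

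**Lemma 2.4.** *Let $2^{-23}n\le n'\le n$, let $d_1,\dots,d_{n'}\in[h/128,h]$, and let $\mathcal S\subseteq\{\pm1\}^{n'}$ have size at least $2^{n'/2}$. For $x\in[-h,h]^{n'}$, let $\rho_x$ be the density of $\sum_ix_id_is_i+\nu$, where $s$ is uniform on $\mathcal S$. Then, for uniform $x$ and every fixed $|\Delta|\le2h^2$,*
$$\mathbb E_x\big\|\rho_x-\rho_x(\cdot-\Delta)\big\|_1=O(n^{-3/8}).$$

*Proof.* Write $\operatorname{sinc}\zeta=(\sin\zeta)/\zeta$, and let $s,s'$ be independent and uniform on $\mathcal S$. By Plancherel's theorem,
$$
\mathbb E_x\big\|\rho_x-\rho_x(\cdot-\Delta)\big\|_2^2
=\frac1{2\pi}\int|1-e^{\mathrm i\Delta\zeta}|^2\operatorname{sinc}^2(\delta_0\zeta)\;\mathbb E_{s,s'}\!\prod_{i:\,s_i\ne s'_i}\!\operatorname{sinc}(2hd_i\zeta)\,d\zeta.
$$
We split the expectation according to the Hamming distance between $s$ and $s'$.

A Hamming ball of radius $n'/20$ has at most $2^{0.3n'}$ points. So pairs at distance at most $n'/20$ have probability at most $2^{-n'/5}$. Since $\frac1{2\pi}\int\operatorname{sinc}^2(\delta_0\zeta)\,d\zeta=1/(2\delta_0)$, these pairs contribute at most $2\cdot2^{-n'/5}/\delta_0=2^{-\Omega(n)}$.

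For the other pairs, use the inequalities $|1-e^{\mathrm i\Delta\zeta}|\le2h^2|\zeta|$ and $|\operatorname{sinc}\zeta|\le(1+\zeta^2/3)^{-1/2}$, together with $2hd_i\ge h^2/64$. These pairs contribute at most
$$\frac{4h^4}{2\pi}\int\zeta^2\Big(1+\frac{h^4\zeta^2}{3\cdot64^2}\Big)^{-n'/40}d\zeta=O(h^{-2}n^{-3/2}).$$

Now let $\Gamma=h^2n^{3/4}$. By the Cauchy–Schwarz inequality, the expected $L^1$ norm on $[-\Gamma,\Gamma]$ is
$$O\big((\Gamma h^{-2}n^{-3/2})^{1/2}\big)=O(n^{-3/8}).$$
For each fixed $s$, the sum $\sum_ix_id_is_i$ has mean zero and variance at most $nh^4$. Also $\delta_0+|\Delta|=O(h^2)$. By Chebyshev's inequality, each of the two densities has expected mass $O(n^{-1/2})$ outside $[-\Gamma,\Gamma]$. □

**Lemma 2.5.** *For lossy $W$ and $\Sigma=\Sigma(\theta(W))$, the total variation distance between $([\Sigma]_b,\lambda_0)$ and $([\Sigma]_b,\tilde\lambda_0)$ is $o(1)$.*

*Proof.* Let $S=[\Sigma]_b$. Define $S^1$ in the same way, but before rounding, replace $\Sigma_{YY}$ by $\omega_Y$ and add $\nu$ to $\Sigma_{Z_0Y}$. Define $S^2$ like $S^1$, but with $\tilde\lambda_0$ in place of $\lambda_0$ in the expression (2) for $\Sigma_{Z_0Y}$.

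*Step 1: $(S,\lambda_0,\tilde\lambda_0)$ and $(S^1,\lambda_0,\tilde\lambda_0)$ are at distance $o(1)$.* The parameter $\omega_Y$ occurs only in $\Sigma_{YY}$. Given all other variables, $\Sigma_{YY}$ is a uniform variable on $[1,2]$ shifted by at most $4(n+1)h^2=o(1)$. Removing the shift therefore costs $o(1)$.

Given all parameters other than $\lambda_0$, the entry $\Sigma_{Z_0Y}$ is uniform on an interval of length $2h|z_{00}|$. With high probability this length is at least $2h^2/n$. The probability that the entry lies within $\delta_0$ of a rounding boundary is then $O(\delta_02^b+\delta_0n/h^2)=o(1)$. So adding $\nu$ changes its rounded value with probability $o(1)$.

*Step 2: $(S^1,\lambda_0)$ and $(S^2,\lambda_0)$ are at distance $o(1)$.* With high probability $\mathcal D$ is regular, and we fix such a $\mathcal D$. Condition also on $\mathcal L(s_I)$. Then $s_I$ is uniform on a fiber $\mathcal S$ of $\mathcal L$, and it remains independent of $x$ and $\omega_Y$. By Lemma 2.3, we have $|\mathcal S|\ge2^{|I|/2}$ except with probability $2^{-|I|/4}$.

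Now reveal $x$ and $\omega_Y$. By Lemma 2.1 and (2), all entries of $S^1$ and $S^2$ other than the $(Z_0,Y)$ entry are determined, and they agree. In each matrix, the remaining entry is the rounding of
$$\sum_{i\in I}x_id_is_i+\nu+\text{a constant}.$$
The two constants differ by $\Delta=z_{00}(\lambda_0-\tilde\lambda_0)$. This difference depends only on $\mathcal D$ and satisfies $|\Delta|\le2h^2$. Lemma 2.4 therefore applies.

*Step 3: $(S^2,\lambda_0)$ and $(S^1,\tilde\lambda_0)$ have the same distribution.* Given $a_0$ and $\Sigma_{X_0Y}$, the variables $\lambda_0$ and $\tilde\lambda_0$ are independent and identically distributed. They are also independent of all the parameters other than $w_0$. The matrix $S^1$ depends on $(\lambda_0,w_0)$ only through $\Sigma_{X_0Y}$ and the $(Z_0,Y)$ entry. So exchanging $\lambda_0$ and $\tilde\lambda_0$ exchanges the two pairs.

Combining the three steps gives
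$$(S,\lambda_0)\approx(S^1,\lambda_0)\approx(S^2,\lambda_0)\overset{d}=(S^1,\tilde\lambda_0)\approx(S,\tilde\lambda_0).\qquad\square$$

*Proof of Theorem 1.3.* Given $W$, a polynomial-size randomized circuit can draw $\theta(W)$ and $\tilde\lambda_0$, and output $[\Sigma]_b$, $[\lambda_0]_N$ and $[\tilde\lambda_0]_N$.

We check that finite precision suffices for this. Each nonconstant quantity that is rounded or compared with a threshold is, given the other variables, an affine function of one underlying uniform variable or of its absolute value. With high probability all these slopes are at least $2^{-N}$, and all denominators are at least $2^{-N}$. So for every $W$, working with $N^3$ bits of each uniform variable changes the output with probability $o(1)$.

A hybrid argument over the $n$ columns shows that, under $\mathrm{LWE}(q)$, lossy and uniform $W$ are indistinguishable to circuits of size polynomial in $k$. By (6), this includes all circuits of size polynomial in $n$.

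Now fix a family of polynomial-size circuits. For each of the two pairs in the theorem, (8) and the previous paragraph show that the acceptance probability changes by $o(1)$ when we pass from the random model to the adversarial one. In the adversarial model, the two acceptance probabilities differ by $o(1)$, by Lemma 2.5. This proves the first claim.

For the second claim, condition on $a_0$. The pair $(\tilde\lambda_0,\Sigma_{X_0Y})$ has density $1/(4h^2)$ on its support, and $\Sigma_{X_0Y}$ ranges over an interval of length at most $6h$. Given $a_0$ and $\Sigma_{X_0Y}$, the guess $\tilde\lambda_0$ is independent of $\mathcal A([\Sigma]_b)$. Hence, for any $\eta'>0$,
$$\Pr\big[\,|\mathcal A([\Sigma]_b)-\tilde\lambda_0|\le\eta'h\,\big]\le\frac{6h\cdot2\eta'h}{4h^2}=3\eta'.$$
Apply the first claim to the circuit that tests whether $\mathcal A([\Sigma]_b)$ is within $\eta'h$ of its second input, for a rational $\eta'>\eta$. The rounding error $2^{-N}$ is $o(h)$. Letting $\eta'$ decrease to $\eta$ completes the proof. □

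## 3 The examples are well-conditioned

In this section we prove Propositions 1.1 and 1.2. With high probability,
$$|p_i|,\ |r_i|,\ |u_{i,t}|\ge h/n^2\quad\text{for all }i,t,\qquad |z_{00}|,\ |\lambda_0|\ge h/n.\tag{9}$$
We condition on parameters satisfying (9), leaving the $z_{ji}$ with $j\ge1$ random. Then $d_i\ge d_*:=h/(2n^4)$ for all $i$.

For a symmetric matrix $S$ close to $\Sigma$, define $c_i(S)$, $d_i(S)$, $M(S)$ and $y(S)$ by the formulas of Section 2.2, with $S$ in place of $\Sigma$. Under (9), every denominator and radicand in these formulas is at least $N^{-O(1)}$ in absolute value, and all entries of $\Sigma$ are at most $10$. So there is a constant $C_1$ with the following property:

$$\text{if }\|S-\Sigma\|_\infty\le\delta\le N^{-C_1},\text{ then all these quantities are within }N^{C_1}\delta\text{ of their true values.}\tag{10}$$

Both procedures rest on the next lemma.

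**Lemma 3.1.** *Let $R\ge1$ be an integer, and put $\rho_R=hd_*(4R+2)^{-n/m}$. With probability at least $1-2^{-n}$, every nonzero $t\in\mathbb Z^n$ with $\|t\|_\infty\le R$ satisfies $\|Mt\|_\infty\ge\rho_R$.*

*Proof.* Fix $t$ and an index $i$ with $t_i\ne0$. Given the other entries of row $j$, the value $(Mt)_j$ is uniform on an interval of length at least $2hd_*$. The rows are independent, so
$$\Pr\big[\|Mt\|_\infty<\rho_R\big]\le\Big(\frac{\rho_R}{hd_*}\Big)^m=(4R+2)^{-n}.$$
There are at most $(2R+1)^n$ choices of $t$, and a union bound finishes the proof. □

*Proof of Proposition 1.1.* For almost every model, the parameters $p_i,r_i,u_{i,t},z_{00}$ are nonzero, and $M$ is injective on $\{\pm1\}^n$. Then (5) determines $s$ from $\Sigma$. The signs determine all the $\lambda_i$ and $u_{i,1}$, hence all the $u_{i,t}$ and $\mu_{i,t}$. Finally $\Omega=(I-\Lambda)^T\Sigma(I-\Lambda)$. This proves generic identifiability.

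To define $\Phi_n(S)$, choose $\hat s\in\{\pm1\}^n$ to minimize the residual $\|y(S)-M(S)\hat s\|_\infty$. Then substitute $S$ and $\hat s$ into the formula (5) for $\lambda_0$. Where these formulas are undefined, set $\Phi_n(S)=0$.

Apply Lemma 3.1 with $R=2$. Since $n/m=O(\log n)$, we have $\rho_2\ge N^{-O(1)}$. At $S=\Sigma$, the true sign vector has residual zero, and every other sign vector has residual at least $\rho_2$. By (10), passing from $\Sigma$ to $S$ changes each residual by at most $(n+1)N^{C_1}\delta$. For a large enough constant $C$ and $\delta\le N^{-C}$, this is less than $\rho_2/2$. Hence $\hat s=s$, and part 1 follows from (5), (9) and (10).

Now suppose $S=\Sigma(\theta')$. Equations (1)–(5) hold for $\theta'$ as well, since the relevant entries of $S$ and the quantities $k_{tt'}(S)$ are nonzero. The sign vector of $\theta'$ therefore has residual zero, so it is the unique minimizer $\hat s$. Thus $\Phi_n(S)=\lambda_0(\theta')$, and part 2 follows from part 1.

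A relative perturbation of size $\delta$ changes each entry of $\Sigma$ by at most $10\delta$, and $|\lambda_0|\ge h/n$. Part 3 follows from part 2, after increasing $C$. □

The efficient procedure is the lattice method for low-density subset sum problems, due to Lagarias and Odlyzko (1985) and Frieze (1986). It uses the algorithm of Lenstra, Lenstra and Lovász (1982). Given a rational basis of a lattice of rank $n+1$, that algorithm finds in polynomial time a nonzero lattice vector at most $2^{n/2}$ times as long as the shortest one.

*Proof of Proposition 1.2.* By (10), from $[\Sigma]_b$ we can compute rational $\hat M$ and $\hat y$ that are entrywise within $\epsilon$ of $M$ and $y$, where $\epsilon=N^{O(1)}2^{-b}$ is a known rational number. Consider the lattice of vectors
$$\Big(t,\ t_0,\ \frac{\hat Mt-t_0\hat y}{(n+1)\epsilon}\Big),\qquad t\in\mathbb Z^n,\ t_0\in\mathbb Z.$$
The choice $(t,t_0)=(s,1)$ gives a vector of length at most $\sqrt{n+1+m}$. For large $n$, lattice reduction therefore returns a nonzero vector of length at most $2^n$.

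Let $(t,t_0)$ be the coefficients of this vector, and put $t'=t-t_0s$. Then $\|t'\|_\infty\le2^{n+1}$, and
$$\|Mt'\|_\infty=\|Mt-t_0y\|_\infty\le2(n+1)2^n\epsilon.$$
For $R=2^{n+1}$ we have $\log(1/\rho_R)=O(n^2/m)=O(n\log n)$. So if $b\ge CN\log N$ with $C$ large enough, Lemma 3.1 forces $t'=0$.

It follows that $t_0\ne0$ and $s=t/t_0$. Substituting $s$ into (5) gives $\lambda_0$ to within $N^{O(1)}2^{-b}$. □

## 4 Conclusion

Under LWE, the precision demanded by a causal identification problem can be far smaller than the precision demanded by every efficient way of solving it. On our graphs, with random parameters, the first is $O(\log N)$ bits. Under the subexponential-modulus assumption, the second lies between $N^{1/2-o(1)}$ and $O(N\log N)$ bits. So in linear models, a small condition number does not by itself guarantee that a model can be used in practice.

Our graphs have nodes of large degree, and they contain bows, that is, pairs joined by both a directed and a bidirected edge. It remains open whether a similar gap occurs for graphs of bounded degree, or for bow-free graphs outside the parameter ranges known to be stable. It is also open whether the exponent $1/2$ can be raised to $1$. Finally, our results do not address discrete semi-Markovian models, where one can ask the same question about the algorithms for nonparametric identification.

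## A Proof of Corollary 1.4

Let $C$ be the constant of Proposition 1.1, and put $C'=C+4$.

Each entry of the empirical covariance matrix of $T$ Gaussian samples has variance $O(1/T)$. For $T=\lceil N^{2C'+3}\rceil$, Chebyshev's inequality and a union bound show that, with high probability, all entries are within $N^{-C'}$ of those of $\Sigma$. Applying $\Phi_n$ then gives error at most $N^{-4}$. Since $|\lambda_0|\ge h/n$ with high probability, the relative error is $o(1)$.

Now consider a polynomial-size circuit that reads $T=N^{O(1)}$ samples, each to polynomially many bits. Choose $b=\lfloor t\log N\rfloor$, with $t$ so large that $TN^22^{-2b}=o(1)$, and let $S=[\Sigma]_b$.

The spectrum of $\Sigma$ lies in $[2/9,10]$. Hence $S$ is positive definite, and the Kullback–Leibler divergence between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,S)$ is
$$O(\|S-\Sigma\|_F^2)=O(N^22^{-2b}).$$
By Pinsker's inequality, $T$ samples from the two distributions are at total variation distance $o(1)$. Given $S$, rounded samples from $\mathcal N(0,S)$ can be generated in polynomial time with negligible error. The circuit can therefore be simulated from $[\Sigma]_b$, and part 1 follows from Theorem 1.3(a).

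For part 2, suppose that the circuit outputs $\theta'$ with $\|\Sigma(\theta')-\Sigma\|_\infty\le N^{-C'}$. Outside an event of probability $o(1)$, Proposition 1.1 gives
$$|\lambda_0(\theta')-\lambda_0|\le N^{-4}=o(|\lambda_0|).$$
By part 1, this happens with probability at most $3\eta+o(1)$ for every constant $\eta>0$, and hence with probability $o(1)$. □
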